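# Step-Size Thresholds for a Self-Adaptive Method for a Non-Lipschitz Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent split equality problem with equilibrium, monotone variational inequality, and nonexpansive semigroup constraints in real Hilbert spaces. The monotone operators need only be uniformly continuous on bounded sets, and the semigroups may be arbitrary if they are evaluated at the times $n+\sqrt2$. We propose a Halpern–Tseng method without line search, with anchor weights $\alpha_n$ and step-size increments $\tau_n\to0$. It converges strongly to the solution nearest to the anchor if $\alpha_n=o(\tau_n)$. If $\{1/\alpha_n\}$ has bounded differences, then $\alpha_n=O(\tau_n)$ suffices, and we find a necessary and sufficient condition on the increments in finite dimensions. For $\alpha_n=\alpha_0(n+1)^{-s}$ and $\tau_n=\tau_0(n+1)^{-t}$, with $0<s\le1$ and $t>0$, the method converges for all Hilbert space problems exactly when $t\le s$, and for all finite-dimensional problems exactly when $t<3s/2$. Our examples also show that a recent convergence theorem with summable increments fails for every choice of its weights and increments.

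**Keywords.** Equilibrium problem; Nonexpansive semigroup; Self-adaptive step size; Split equality problem; Variational inequality.

**2020 Mathematics Subject Classification.** 65K15, 47J25, 47H20.

## 1. Introduction

For a nonempty closed convex subset $C$ of a real Hilbert space $H_1$, a bifunction $\Phi:C\times C\to\mathbb R$, and an operator $F:C\to H_1$, the solution sets of the equilibrium problem and of the variational inequality are
$$EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

A nonexpansive semigroup $\Gamma=\{T_1(t):t\ge0\}$ on $H_1$ consists of nonexpansive mappings with $T_1(0)=I$, $T_1(s+t)=T_1(s)T_1(t)$, and continuous orbits. Its common fixed points form the set $\operatorname{Fix}(\Gamma)$. It is uniformly asymptotically regular (u.a.r.) if, for each $h>0$, we have $\|T_1(t+h)x-T_1(t)x\|\to0$ as $t\to\infty$, uniformly on bounded sets.

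Let $Q,\Psi,G$, and $\Upsilon=\{T_2(t)\}$ be data of the same kind in $H_2$, and let $A_i:H_i\to H_3$ be bounded linear operators into a third Hilbert space. Put
$$\Omega_1=\operatorname{Fix}(\Gamma)\cap VI(C,F)\cap EP(\Phi),\qquad \Omega_2=\operatorname{Fix}(\Upsilon)\cap VI(Q,G)\cap EP(\Psi).$$
Moudafi's split equality problem [11] for these sets asks for a point of
$$\Omega=\{(x,y)\in\Omega_1\times\Omega_2:A_1x=A_2y\}.\tag{1.1}$$

Latif and Eslamian [6] treated (1.1) for u.a.r. semigroups and Lipschitz continuous monotone operators. Bnouhachem [3] combined Halpern's anchoring [5], Tseng's correction [14], and the step-size rule of Liu and Yang [7]:
$$\lambda_{n+1}=\min\{\theta_n,\lambda_n+\tau_n\},\qquad \theta_n=\frac{\chi\|u_n-b_n\|}{\|Fu_n-Fb_n\|},\qquad u_n=P_C(b_n-\lambda_nFb_n).\tag{1.2}$$
Theorem 4.1 of [3] asserts strong convergence to $(P_{\Omega_1}\vartheta_1,P_{\Omega_2}\vartheta_2)$, where $\vartheta=(\vartheta_1,\vartheta_2)$ is the anchor. It assumes u.a.r. semigroups, uniformly continuous monotone operators, and $\sum\tau_n<\infty$.

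That statement has two defects. First, the asserted limit need not belong to $\Omega$: take $\Omega_1=\Omega_2=\mathbb R$, $A_1=A_2=I$, and $\vartheta_1\ne\vartheta_2$. Second, the proof obtains $\lim\lambda_n>0$ from a lemma on Lipschitz operators. We show that this second gap cannot be filled.

For uniformly continuous monotone operators, strong convergence is available with a line search; see, for example, Bello Cruz and Iusem [1]. Malitsky [8] and Ou, Themelis, and Latafat [12] avoid line searches under local Lipschitz continuity. Wang, Liu, and Yang [16] study a self-adaptive projection method for a single non-Lipschitz variational inequality. In the anchored method for (1.1), a step size that becomes small must also compete with the anchor and with the other constraints. To our knowledge, the rate at which it has to recover has not been determined before.

In this paper, we move the increment $\tau_n$ outside the minimum in (1.2), use one bounded step size for both components, and skip Tseng's step when it is unsafe. We obtain the following results.

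1. The method converges strongly to $P_\Omega\vartheta$ for monotone operators that are uniformly continuous on bounded sets, provided that $\tau_n\to0$ and $\alpha_n=o(\tau_n)$. If $\{1/\alpha_n\}$ has bounded differences, the borderline choice $\tau_n=\alpha_n$ also works. With suitable evaluation times, the u.a.r. assumption is unnecessary (Theorem 4.1).
2. Whenever $\sum\tau_n<\infty$ or $\tau_n=o(\alpha_n)$, there are data and resolvent parameters for which the method fails. The same holds for the method of [3] (Theorem 5.1).
3. If $\{1/\alpha_n\}$ has bounded differences, we characterize the increments that work in finite dimensions. If also $\lim\tau_n/\alpha_n$ exists in $[0,\infty]$, we characterize those that work in all Hilbert spaces. The two thresholds are different (Corollary 5.1).

## 2. Preliminaries

For a real sequence $\{a_j\}$ we write $a[n,m)=\sum_{n\le j<m}a_j$.

**Assumption 2.1** ([2]). For all $x,y,z\in C$:

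- (i) $\Phi(x,x)=0$;
- (ii) $\Phi(x,y)+\Phi(y,x)\le0$;
- (iii) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (iv) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([4]). *Under Assumption 2.1, for $r>0$ and $z\in H_1$ there is a unique $b=T_r^\Phi z\in C$ with $\Phi(b,y)+r^{-1}\langle y-b,b-z\rangle\ge0$ for all $y\in C$. The mapping $T_r^\Phi$ is firmly nonexpansive, and its fixed point set is $EP(\Phi)$.*

**Lemma 2.2** ([15]). *If $B$ is uniformly continuous on a convex set, then for each $\varepsilon>0$ there is $L>0$ such that $\|Bx-By\|\le L\|x-y\|+\varepsilon$ on that set. In particular, $B$ is bounded if the set is bounded.*

We also use two classical facts. By Opial's property, if $x_k\rightharpoonup x$ and $\|x_k-y\|\le\|x_k-x\|+o(1)$, then $y=x$. By Minty's lemma, if $F$ is continuous and monotone on $C$, then $VI(C,F)$ consists of those $x\in C$ with $\langle Fy,x-y\rangle\le0$ for all $y\in C$.

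**Definition 2.1.** Times $r_n\ge0$ are *admissible* for a nonexpansive semigroup $\{T(t)\}$ if the conditions $n_k\to\infty$, $x_k\rightharpoonup x$, and
$$\|T(r_{n_k})x_k-x_k\|+\|T(r_{n_k+1})x_k-x_k\|\to0$$
imply that $x$ is a common fixed point.

Part (ii) of the next lemma rests on Suzuki's observation [13] that the times $1$ and $\sqrt2$ determine the common fixed points.

**Lemma 2.3.** *The times are admissible if* (i) *the semigroup is u.a.r. and $r_n\to\infty$, or* (ii) *the semigroup is arbitrary and $r_n=n+\sqrt2$.*

*Proof.* Take $n_k,x_k,x$ as in Definition 2.1, and write $r=r_{n_k}$. In case (i),
$$\|T(h)x_k-x_k\|\le2\|T(r)x_k-x_k\|+\|T(r+h)x_k-T(r)x_k\|\to0,$$
so $T(h)x=x$ by Opial's property.

In case (ii), $\|T(1)x_k-x_k\|\le\|x_k-T(r)x_k\|+\|T(r+1)x_k-x_k\|\to0$, so $T(1)x=x$. Hence $T(r)x=T(\sqrt2)x$ and $\|x_k-T(\sqrt2)x\|\le\|x_k-x\|+o(1)$. This gives $T(\sqrt2)x=x$. The closed set $\{t\ge0:T(t)x=x\}$ is stable under sums and nonnegative differences, so it equals $[0,\infty)$. □

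## 3. The Proposed Method

Throughout, $\Phi$ and $\Psi$ satisfy Assumption 2.1. The operators $F$ and $G$ are monotone on $C$ and $Q$, respectively, and uniformly continuous on bounded subsets of these sets. We assume that the closed convex set $\Omega$ is nonempty. The parameters are nonnegative and satisfy:

- (a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;
- (b) $\{r_n\}$ is admissible for $\Gamma$, and $\{\iota_n\}$ is admissible for $\Upsilon$;
- (c) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;
- (d) $\inf r_{n,1}>0$ and $\inf r_{n,2}>0$;
- (e) $\tau_n\to0$.

We work in $H=H_1\times H_2$ with
$$K=C\times Q,\qquad B=F\times G,\qquad A(x,y)=A_1x-A_2y,$$
$$J_n=T^\Phi_{r_{n,1}}\times T^\Psi_{r_{n,2}},\qquad U_n=T_1(r_n)\times T_2(\iota_n).$$
Then $\Omega=D\cap VI(K,B)$, where
$$D=\ker A\cap\big[(EP(\Phi)\cap\operatorname{Fix}(\Gamma))\times(EP(\Psi)\cap\operatorname{Fix}(\Upsilon))\big]\subset K.$$

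**Algorithm 3.1.**

**Step 0.** Choose $x_0,\vartheta\in H$, $\chi\in(0,1)$, and $0<\lambda_0\le\bar\lambda<\infty$. Put $q=\sqrt\chi$ and $n=0$.

**Step 1.** Compute
$$z_n=x_n-\gamma_nA^*Ax_n,\qquad b_n=J_nz_n,\qquad u_n=P_K(b_n-\lambda_nBb_n).$$
Whenever $Ax_n\ne0$, we require $\gamma\le\gamma_n\le(2-\gamma)\|Ax_n\|^2/\|A^*Ax_n\|^2$, with some $\gamma\in(0,1)$ independent of $n$.

**Step 2.** Put $\theta_n=\chi\|u_n-b_n\|/\|Bu_n-Bb_n\|$, with $\theta_n=\infty$ if the denominator vanishes. Call $n$ *accepted* if $\theta_n\ge q\lambda_n$, and set
$$v_n=\begin{cases}u_n-\lambda_n(Bu_n-Bb_n)&\text{if $n$ is accepted},\\ b_n&\text{otherwise}.\end{cases}$$

**Step 3.** Compute $x_{n+1}=\alpha_n\vartheta+\beta_nv_n+\delta_nU_nv_n$ and
$$\lambda_{n+1}=\min\big\{\bar\lambda,\ \min\{\theta_n,\lambda_n\}+\tau_n\big\}.\tag{3.1}$$
Increase $n$ by one and return to Step 1.

**Remark 3.1.** Besides the resolvents and the semigroups, an iteration uses one projection onto each of $C,Q$ and two values of each of $F,G$. The choice $\gamma_n=\|Ax_n\|^2/\|A^*Ax_n\|^2\ge\|A\|^{-2}$ is always allowed and requires no operator norm.

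After discarding finitely many iterations, we may assume that $\inf\beta_n\delta_n>0$. Let $\lambda_n'=\lambda_n$ for accepted $n$, and $\lambda_n'=0$ otherwise. Put
$$p=P_\Omega\vartheta,\qquad \varphi_n=\langle\vartheta-p,x_n-p\rangle,\qquad g_n=\|u_n-b_n\|/\lambda_n,$$
$$d_n=\|Ax_n\|^2+\|z_n-x_n\|^2+\|b_n-z_n\|^2+(\lambda_n'g_n)^2+\|U_nv_n-v_n\|^2.$$
Let $W$ be the closed convex hull of $\{p,x_0,x_1,\dots\}$.

**Lemma 3.1.** *The sequences $x_n,z_n,b_n,u_n,v_n$ are bounded. There are $c,M>0$ such that, for all $y\in D\cap W$,*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-cd_n-2\lambda_n'\langle By,u_n-y\rangle+M\alpha_n,\tag{3.2}$$
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\varphi_n+M\alpha_n^2.\tag{3.3}$$

*Proof.* Let $y\in D$. Expanding the square and using $Ay=0$, we get
$$\|z_n-y\|^2\le\|x_n-y\|^2-\gamma\gamma_n\|Ax_n\|^2.$$
Here $\gamma_n\|Ax_n\|^2\ge\max\{\gamma\|Ax_n\|^2,\frac12\|z_n-x_n\|^2\}$. Lemma 2.1 gives $\|b_n-y\|^2\le\|z_n-y\|^2-\|b_n-z_n\|^2$.

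For accepted $n$ we have $\lambda_n\|Bu_n-Bb_n\|\le q\|u_n-b_n\|$. The projection inequality $\langle u_n-b_n+\lambda_nBb_n,u_n-y\rangle\le0$ and monotonicity yield
$$\begin{aligned}\|v_n-y\|^2&\le\|b_n-y\|^2-\|u_n-b_n\|^2+\lambda_n^2\|Bu_n-Bb_n\|^2-2\lambda_n\langle Bu_n,u_n-y\rangle\\&\le\|b_n-y\|^2-(1-\chi)(\lambda_ng_n)^2-2\lambda_n\langle By,u_n-y\rangle.\end{aligned}$$
For every $n$, the point $\bar v_n=(\beta_nv_n+\delta_nU_nv_n)/(1-\alpha_n)$ satisfies
$$\|\bar v_n-y\|^2\le\|v_n-y\|^2-\beta_n\delta_n\|U_nv_n-v_n\|^2.$$
Together these estimates give
$$\|\bar v_n-y\|^2\le\|x_n-y\|^2-cd_n-2\lambda_n'\langle By,u_n-y\rangle.\tag{3.4}$$

The inner product in (3.4) is nonnegative for $y\in\Omega$. Since $x_{n+1}=\alpha_n\vartheta+(1-\alpha_n)\bar v_n$, induction shows that $\|x_n-p\|\le\max\{\|x_0-p\|,\|\vartheta-p\|\}$. Thus $z_n,b_n,v_n$ are bounded. So is $u_n$, because $\|u_n-b_n\|\le\bar\lambda\|Bb_n\|$. Moreover,
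$$\|v_n-b_n\|\le2\lambda_n'g_n,\qquad\|\bar v_n-x_n\|\le5\sqrt{d_n},\qquad\|x_{n+1}-\bar v_n\|=O(\alpha_n).\tag{3.5}$$
Now (3.2) follows from (3.4). Finally,
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\big[\|x_n-p\|^2-cd_n+2\alpha_n\varphi_n+10\alpha_n\|\vartheta-p\|\sqrt{d_n}\big]+O(\alpha_n^2),$$
and Young's inequality gives (3.3). □

The set $\Omega\cap W$ is bounded and separable. Choose a dense sequence $\{p_i\}_{i\ge1}$ in it, and define
$$E_n(y)=\|x_n-y\|^2-\|x_{n+1}-y\|^2+(M+1)\alpha_n,\qquad E_n=\sum_{i\ge1}2^{-i}E_n(p_i).$$
By (3.2), $E_n(y)\ge cd_n+\alpha_n$ on $\Omega\cap W$. Using (3.5) and telescoping, we find $M'$ such that
$$E_n\ge cd_n+\alpha_n,\qquad\|x_m-x_n\|^2\le M'(m-n)E[n,m),\qquad E[n,m)\le M'(1+\alpha[n,m)).\tag{3.6}$$

**Lemma 3.2.** *Let $j_k\ge n_k\to\infty$ and $E[n_k,j_k+2)\to0$. Then:*

- (i) *$\|x_{n_k}-y\|^2-\|x_{j_k}-y\|^2\to0$ for every $y\in\Omega\cap W$;*
- (ii) *every weak cluster point of $\{x_{j_k}\}$ lies in $D$, and it lies in $\Omega$ if $g_{j_k}\to0$.*

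*Proof.* Since $0\le E_n(p_i)\le2^iE_n$ and $\alpha_n\le E_n$, assertion (i) holds for each $p_i$. It extends to $\Omega\cap W$ by density.

For (ii), let $x_j\rightharpoonup\bar x$, where $j$ runs through a subsequence of $\{j_k\}$. Then $d_j,d_{j+1}\to0$. Hence $A\bar x=0$, both $b_j$ and $v_j$ converge weakly to $\bar x\in K$, and $\|v_{j+1}-v_j\|\to0$. It follows that $\|U_jv_j-v_j\|+\|U_{j+1}v_j-v_j\|\to0$, so $\bar x\in\operatorname{Fix}(\Gamma)\times\operatorname{Fix}(\Upsilon)$ by (b).

Denote first components by a superscript. For $y\in C$,
$$\Phi(y,b_j^1)\le r_{j,1}^{-1}\langle y-b_j^1,b_j^1-z_j^1\rangle\to0,$$
so $\Phi(y,\bar x^1)\le0$. With $y_t=ty+(1-t)\bar x^1$, convexity gives $0=\Phi(y_t,y_t)\le t\Phi(y_t,y)$. Assumption 2.1(iii) now yields $\bar x^1\in EP(\Phi)$. The second component is treated in the same way, and so $\bar x\in D$.

If $g_j\to0$, then $\|u_j-b_j\|\le\bar\lambda g_j\to0$. For $y\in K$,
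$$\langle By,u_j-y\rangle\le\langle Bu_j,u_j-y\rangle\le(\|Bu_j-Bb_j\|+g_j)\|u_j-y\|\to0.$$
Minty's lemma gives $\bar x\in VI(K,B)$. □

The next lemma takes the place of a positive lower bound on the step sizes.

**Lemma 3.3.** *For each $\varepsilon>0$ there are $\ell,c_\varepsilon>0$ and $N\in\mathbb N$ such that the following hold for all large $n$.*

- (i) *If $g_j\ge\varepsilon$ for $n\le j<m$, then $\lambda_m\ge\min\{\ell,\lambda_n+\tau[n,m)\}$.*
- (ii) *If $g_j\ge\varepsilon$ for $n\le j<n+N$, then $E[n,n+N)\ge c_\varepsilon\min\{\ell,\lambda_n\}^2$.*

*Proof.* By Lemma 2.2, there is $L$ with $\|Bu_j-Bb_j\|\le L\|u_j-b_j\|+\chi\varepsilon/2$ for all $j$. If $g_j\ge\varepsilon$, then $1/\theta_j\le L/\chi+1/(2\lambda_j)$. Therefore
$$\theta_j\ge\min\{\ell,\lambda_j\},\qquad\text{where }\ell=\min\{\bar\lambda,\chi/(2L)\}.$$
Rule (3.1) gives $\lambda_{j+1}\ge\min\{\ell,\lambda_j+\tau_j\}$, and (i) follows by induction.

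If such an index $j$ is not accepted, then $\lambda_j>\ell$. For large $j$ this implies
$$\lambda_{j+1}\le q\lambda_j+\tau_j\le\lambda_j-(1-q)\ell/2.$$
Take $N>2\bar\lambda/((1-q)\ell)$. In (ii), some $j\in[n,n+N)$ must then be accepted. For this $j$, part (i) gives $E_j\ge c\varepsilon^2\lambda_j^2\ge c\varepsilon^2\min\{\ell,\lambda_n\}^2$. □

## 4. Convergence Analysis

We call $\{\alpha_n\}$ *regular* if $\sup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\infty$. We also consider the condition
$$\sum_{n_k\le j<m_k}\tau[n_k,j)^2\to\infty\quad\text{whenever}\quad n_k\to\infty\ \text{ and }\ \inf_k\alpha[n_k,m_k)>0.\tag{4.1}$$
This condition holds if $\liminf\tau_n/\alpha_n>0$. Indeed, since $\alpha_n\to0$, the number of terms exceeding a fixed positive constant then tends to infinity.

**Theorem 4.1.** *Under the assumptions of Section 3, the sequence generated by Algorithm 3.1 converges strongly to $P_\Omega\vartheta$ in each of the following cases:*

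- (H1) *$\alpha_n=o(\tau_n)$;*
- (H2) *$\{\alpha_n\}$ is regular and $\liminf\tau_n/\alpha_n>0$;*
- (H3) *$H_1$ and $H_2$ are finite-dimensional and (4.1) holds;*
- (H4) *$F$ and $G$ are Lipschitz continuous on bounded sets.*

*Proof.* Suppose that $\limsup\|x_n-p\|^2>4\eta>0$. Let $V=\{n:\varphi_n\ge\eta\}$. Put $\alpha_n^V=\alpha_n$ for $n\in V$, and $\alpha_n^V=0$ otherwise. We shall repeatedly use the projection inequality
$$\langle\vartheta-p,y-p\rangle\le0\qquad(y\in\Omega).\tag{4.2}$$

**Step 1: selection of indices.** The argument is that of F. Riesz's rising sun lemma. Choose $L>0$ with $e^{-L}\sup_n\|x_n-p\|^2\le\eta$. Choose $m_k>i_k\to\infty$ such that $\|x_{m_k}-p\|^2\ge4\eta$ and $L\le\alpha[i_k,m_k)\le L+1$. Iterating (3.3), we obtain
$$4\eta\le\eta+2\eta+2\sup_n|\varphi_n|\;\alpha^V[i_k,m_k)+o(1).$$
Thus $\alpha^V[i_k,m_k)$ stays away from zero, while $E[i_k,m_k)$ is bounded by (3.6). Hence there is $\Lambda>0$ with $\Lambda\alpha^V[i_k,m_k)-E[i_k,m_k)\ge1$ for large $k$.

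Let $n_k$ minimize $n\mapsto\Lambda\alpha^V[i_k,n)-E[i_k,n)$ on $[i_k,m_k]$. Then $\alpha[n_k,m_k)\ge1/\Lambda$, and minimality gives
$$E[n_k,m)\le\Lambda\alpha^V[n_k,m)\quad\text{whenever }m\ge n_k\text{ and }\alpha[n_k,m)\le1/\Lambda.\tag{4.3}$$
Taking $m=n_k+1$ shows that $n_k\in V$ for large $k$.

Call a sequence $j_k\ge n_k$ *near* if $\alpha[n_k,j_k)\to0$. By (4.3), Lemma 3.2 applies to every near sequence. Also $\|x_{j+1}-x_j\|\to0$ uniformly for $n_k\le j\le j_k$.

There is $\varepsilon_0>0$ such that, for large $k$,
$$j\ge n_k,\quad\alpha[n_k,j)\le\varepsilon_0,\quad\varphi_j\ge\eta/2\quad\Longrightarrow\quad g_j\ge\varepsilon_0.\tag{4.4}$$
Otherwise Lemma 3.2(ii), applied along a subsequence, would produce a point of $\Omega$ violating (4.2). Let $\ell_0,c_0,N_0$ be the constants of Lemma 3.3 for $\varepsilon_0$.

**Step 2: case (H4).** Here $\inf\theta_n>0$, so $\inf\lambda_n>0$. For large $k$ we have $\varphi_j\ge\eta/2$ on $[n_k,n_k+N_0)$. By (4.4) and Lemma 3.3(ii), $E[n_k,n_k+N_0)$ stays away from zero. This contradicts (4.3).

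**Step 3: a consequence of (4.1).** We claim that if (4.1) holds, then along a subsequence there is a near sequence $j_k$ with $g_{j_k}\to0$.

Otherwise there is $\varepsilon\in(0,1/\Lambda]$ such that, for large $k$, we have $g_j\ge\varepsilon$ whenever $j\ge n_k$ and $\alpha[n_k,j)\le\varepsilon$. Let $m=m(k)$ be the first index with $\alpha[n_k,m)\ge\varepsilon/2$. For large $k$, Lemma 3.3 and (4.3) give
$$c_\varepsilon\sum_{n_k\le j<m}\min\{\ell,\tau[n_k,j)\}^2\le N\,E[n_k,m+N)\le N.$$
In particular, only boundedly many of these $j$ have $\tau[n_k,j)\ge\ell/2$. Since $\tau_n\to0$, the truncation at $\ell$ is inactive for large $k$. This contradicts (4.1).

**Step 4: case (H3).** By Step 3 and Lemma 3.2(ii), a subsequence of $x_{j_k}$ converges in norm to some $y\in\Omega\cap W$. Lemma 3.2(i) gives $x_{n_k}\to y$ along it. Since $n_k\in V$, this contradicts (4.2).

**Step 5: case (H1).** We bound the cost of leaving $V$ by the Modica–Mortola argument from the theory of phase transitions; see [10].

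By Step 3 and (4.4), along a subsequence the first index $m=m(k)>n_k$ with $\varphi_m<\eta/2$ exists and is near. Let $i-1$ be the last element of $V$ before $m$. Then $\varphi_i\ge\eta-o(1)$, so $\|x_m-x_i\|$ stays away from zero. By (3.6),
$$(m-i)E[i,m)\ge c_1>0.$$
In particular, $m-i\to\infty$. Put $t_k=\min\{\ell_0,\tau[n_k,i)\}>0$. Since $g_j\ge\varepsilon_0$ on $[n_k,m)$, Lemma 3.3 yields
$$E[i,m)\ge c_0\lfloor(m-i)/N_0\rfloor\,t_k^2.$$
Multiplying the two estimates gives $E[i,m)\ge c_2t_k$ with $c_2>0$. On the other hand, (4.3) and (H1) give $E[i,m)\le\Lambda\alpha[n_k,i)=o(t_k)$, a contradiction.

**Step 6: a limit curve in case (H2).** Put $h_k=\sqrt{\alpha_{n_k}}$ and $j_k(s)=n_k+\lfloor s/h_k\rfloor$ for $s\ge0$. For fixed $S$, regularity implies that $\alpha_j/h_k^2\to1$ uniformly on $[n_k,j_k(S)]$. Thus $j_k(S)$ is near, and (4.3) and (3.6) give
$$E[n_k,j_k(S))\le(\Lambda S+o(1))h_k,\qquad\|x_j-x_i\|^2\le C_S|j-i|h_k\quad(n_k\le i,j\le j_k(S)).\tag{4.5}$$
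By a diagonal argument and (4.5), we may assume that $x_{j_k(s)}\rightharpoonup\xi(s)$ for every $s\ge0$. The curve $\xi$ is norm continuous and lies in $D\cap W$. By (4.2), $\xi(0)\notin\Omega$. Moreover,
$$\xi([0,S])\cap\Omega=\emptyset\quad\Longrightarrow\quad\liminf_k\min_{n_k\le j\le j_k(S)}g_j>0.\tag{4.6}$$
Indeed, indices with $g_j\to0$ would have a subsequence with $(j-n_k)h_k\to s\in[0,S]$. Then $\xi(s)\in\Omega$ by (4.5) and Lemma 3.2(ii).

We claim that $\xi$ never meets $\Omega$. Suppose that it first does so at $s_*>0$. Put $y_*=\xi(s_*)$ and fix $S\in(0,s_*)$. Apply (4.6) on a slightly longer interval than $[0,S]$. Lemma 3.3(ii) and (4.5) then give
$$\sum_{n_k\le j<j_k(S)}\min\{\ell,\lambda_j\}^2=O(h_k).$$
Hence $\lambda_j\to0$ and $\|u_j-x_j\|\to0$ uniformly in this range. By the Cauchy–Schwarz inequality, $\lambda[n_k,j_k(S))\le Z$ for some $Z$ independent of $k$.

Let $0\le s<t\le S$ and $y=\xi(s)$. By (4.5) and $x_{j_k(s)}\rightharpoonup y$,
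$$2|\langle By,u_j-y\rangle|\le C'\sqrt{t-s}+o(1)\qquad(j_k(s)\le j<j_k(t)),$$
where $C'$ does not depend on $s,t$. Summing (3.2), we obtain
$$\|x_{j_k(t)}-y\|^2-\|x_{j_k(s)}-y\|^2\le C'\sqrt{t-s}\;\lambda[j_k(s),j_k(t))+o(1).$$
The same difference with $y_*$ in place of $y$ tends to zero by Lemma 3.2(i). Therefore the left side converges to
$$-2\langle\xi(t)-\xi(s),\xi(s)-y_*\rangle\ \ge\ \|\xi(s)-y_*\|^2-\|\xi(t)-y_*\|^2.$$
Sum over a partition of $[0,S]$ into $r$ equal intervals, and let $k\to\infty$. This gives
$$\|\xi(0)-y_*\|^2-\|\xi(S)-y_*\|^2\le C'Z\sqrt{S/r}.$$
Letting $r\to\infty$ and then $S\uparrow s_*$, we find $\xi(0)=y_*\in\Omega$. This contradiction proves the claim.

**Step 7: conclusion in case (H2).** Fix $0<\kappa<\liminf\tau_n/\alpha_n$ and $S>0$. By the claim, (4.6), and Lemma 3.3(i), for large $k$ we have
$$\min\{\ell_0,\lambda_j\}\ge\kappa h_k^2(j-n_k)\qquad(n_k\le j\le j_k(S)).$$
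Here we used that the right side tends to zero uniformly. If also $j\in V$, then (4.4) applies throughout $[j,j+N_0)$. Lemma 3.3(ii) gives
$$E[j,j+N_0)\ge c_0\kappa^2h_k^4(j-n_k)^2.$$
Since $\alpha_n\le E_n$, inequality (4.3) shows that $V$ has at least $(S/\Lambda-o(1))/h_k$ elements in $[n_k,j_k(S))$. Sum over these elements, divide by $h_k$, and use (4.5). In the limit,
$$\tfrac13c_0\kappa^2(S/\Lambda)^3\le N_0\Lambda S.$$
The constants do not depend on $S$, so this is false for large $S$. □

## 5. Examples and Sharpness

In this section $H_2=H_3=\{0\}$, $T_1(t)=I$, and $\lambda_0=\bar\lambda=\chi$, where $\chi\in(0,1)$ is arbitrary. Every index in our examples is accepted. Hence, when the step sizes follow (1.2), the examples are runs of Algorithm 3.1 of [3]. The limit asserted in [3] equals $P_\Omega\vartheta$ in this setting.

The mechanism is that of the Zeno effect [9]: small rotations alternating with projections onto a line produce almost no motion.

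Let $X$ be a Hilbert space containing orthonormal vectors $e_0,w$, and put
$$Rx=\langle x,w\rangle e_0-\langle x,e_0\rangle w.$$
Let $f:X\to\mathbb R$ be continuous and convex with $\operatorname{argmin}f=\mathbb Re_0$. Consider the model
$$x_0=0,\qquad b_n=\operatorname{prox}_{\rho_nf}(x_n),\qquad x_{n+1}=\alpha_ne_0+(1-\alpha_n)(I-\lambda_nR+\lambda_n^2R^2)b_n.\tag{5.1}$$
Here we *prescribe* $\rho_n\ge1$ and $\theta_n\in[q\lambda_n,\chi]$, and update $\lambda_n$ by (3.1) or by the first formula in (1.2). Then $0<\lambda_n\le\chi$ and $\|I-\lambda_nR+\lambda_n^2R^2\|\le1$. Consequently $\|b_n\|\le\|x_n\|\le1$ and $\|x_{n+1}\|\le\|x_n\|+\alpha_n$.

**Lemma 5.1.** *Suppose that*
$$\lambda_n\|Rb_n\|/\theta_n\to0\quad\text{along }\{n:\theta_n<\chi\},\tag{5.2}$$
*or that this set is finite. Then (5.1) is the $X$-component of a run of the corresponding algorithm in $H_1=X\times\mathbb R^3$. In this run $r_{n,1}=\rho_n$, the operator $F$ is uniformly continuous on $H_1$ and monotone on $C$, the set $\Omega$ is nonempty, and every point of $\Omega$ has $X$-component zero.*

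*Proof.* Write points of $H_1$ as $(x,y,s,t)$. Take $C=\{t=0\}$, the bifunction whose value at two points with $X$-components $x,x'$ is $f(x')-f(x)$, and
$$F(x,y,s,t)=(Rx,\ y,\ 0,\ h(y,s)).$$
The last component is orthogonal to $C$. Thus $F$ is monotone on $C$ for every $h$, and $\Omega=\{(0,0,s,0):s\in\mathbb R\}$. The resolvent applies $\operatorname{prox}_{\rho_nf}$ to $x$ and sets $t=0$. Take the anchor $(e_0,0,0,0)$ and the initial point $(0,1,1,0)$.

Define $y_0=s_0=1$ and
$$y_{n+1}=(1-\alpha_n)(1-\lambda_n+\lambda_n^2)y_n,\qquad s_{n+1}=(1-\alpha_n)s_n.$$
Then $0<y_n\le s_n$, and $s_n$ decreases strictly to zero. Put
$$g_n=(\|Rb_n\|^2+y_n^2)^{1/2},\qquad\eta_n=\lambda_ng_n\sqrt{\chi^2/\theta_n^2-1}.$$
By (5.2) and $\lambda_n/\theta_n\le1/q$, we have $\eta_n\to0$.

Choose pairwise disjoint open intervals $I_n\ni s_n$. Choose continuous compactly supported functions $h_n:\mathbb R^2\to[0,\eta_n]$, vanishing for $s\notin I_n$, such that
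$$h_n(y_n,s_n)=0,\qquad h_n((1-\lambda_n)y_n,s_n)=\eta_n.$$
The series $h=\sum h_n$ converges uniformly, so $h$ and $F$ are uniformly continuous.

Suppose that the run agrees with the model up to step $n$. The resolvent returns $(b_n,y_n,s_n,0)$, and the projected step has length $\lambda_ng_n>0$. Since $\|R^2b_n\|=\|Rb_n\|$, the difference of the two values of $F$ has norm
$$(\lambda_n^2g_n^2+\eta_n^2)^{1/2}=\chi\lambda_ng_n/\theta_n.$$
The algorithm therefore computes the prescribed $\theta_n$ and accepts $n$. The first three components of its next iterate are $(x_{n+1},y_{n+1},s_{n+1})$, which completes the induction. □

**Theorem 5.1.** *Let $\{\alpha_n\}$ and $\{\tau_n\}$ satisfy* (c) *and* (e). *Consider either Algorithm 3.1 above or Algorithm 3.1 of* [3]. *In each case below there are data satisfying the assumptions of Section 3, with u.a.r. semigroups and uniformly continuous operators, for which the distance of the iterates from $\Omega$ does not tend to zero.*

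- (i) *$\{\alpha_n\}$ is regular and (4.1) fails. Here one can take $H_1=\mathbb R^5$ and $r_{n,1}=1$.*
- (ii) *There are intervals with $n_k\to\infty$, $\inf_k\alpha[n_k,m_k)>0$, and $\tau[n_k,m_k)\to0$. Here one can take $H_1=\ell^2$ and suitable $r_{n,1}\ge1$.*

*Case* (ii) *occurs whenever $\sum\tau_n<\infty$ or $\tau_n=o(\alpha_n)$.*

*Proof.* It suffices to construct (5.1) so that (5.2) holds and $x_n\not\to0$. Our default choices are $\rho_n=1$ and $\theta_n=\chi$. Under both rules they give $\lambda_{n+1}=\min\{\chi,\lambda_n+\tau_n\}$. A *cut* at $n$ is the choice $\theta_n=q\lambda_n$. Under both rules it gives
$$q\lambda_n\le\lambda_{n+1}\le q\lambda_n+\tau_n.$$

We depart from the defaults only on disjoint intervals $[n_k,m_k)$ fixed in advance. Shortening these intervals if necessary, we assume that $\omega\le\alpha[n_k,m_k)\le\omega+1$ for some $\omega>0$.

We use the $k$th interval if and only if $\|x_{n_k}\|\le1/(i+1)$, where $i$ is the number of intervals used earlier. If only finitely many are used, then $x_n\not\to0$ and we are done. Otherwise we restrict $k$ to the intervals used, and then $x_{n_k}\to0$. Write $a_n=\langle x_n,e_0\rangle$. In both constructions $a_n=\langle b_n,e_0\rangle$ as well.

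**(i)** Take intervals along which the sums in (4.1) are bounded. Let $X=\mathbb R^2$ and $f(x)=|\langle x,w\rangle|$. Since $\|x_n\|\le1$, we have $b_n=a_ne_0$ and
$$a_{n+1}=\alpha_n+(1-\alpha_n)(1-\lambda_n^2)a_n\ \ge\ a_n+\alpha_n-(\alpha_n+\lambda_n^2)a_n.\tag{5.3}$$
Regularity gives $\alpha_j/\alpha_{j+1}=1+O(\alpha_j)$. Hence $\alpha_j\asymp1/L_k$ on $[n_k,m_k)$, where $L_k=m_k-n_k\to\infty$.

Cut at the first $N_k=\lceil\sqrt{L_k}\rceil$ indices of the interval. Since $\alpha[n_k,n_k+N_k)\to0$, we have $x_j\to0$ along the cuts, so (5.2) holds. On the rest of the interval, $\lambda_j\le q^{N_k}+\tau[n_k,j)$. The sum of $\lambda_j^2$ over this part is therefore bounded in $k$. If $a_n\to0$, summing (5.3) over this part would give $0\ge\omega$. Thus $x_n\not\to0$.

**(ii)** *The data.* Let $X=\ell^2$ with basis $e_0,e_1,\dots$, and put
$$w=\sum_{i\ge1}2^{-i/2}e_i,\qquad f(x)=\sum_{i\ge1}\mu_i|\langle x,e_i\rangle|.$$
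The mapping $\operatorname{prox}_{\rho f}$ soft-thresholds coordinate $i\ge1$ at the level $\rho\mu_i$. Let $P_k$ delete the coordinates $1,\dots,k$, and put $\psi_k=\|P_kw\|=2^{-k/2}$ and $w_k=P_kw/\psi_k$.

We choose the weights $\mu_k$ and the intervals recursively, starting from $\mu_1=1$. Given $\mu_k$, put $\sigma_k=\mu_k\psi_k/k^2$ and choose $N_k$ with $q^{N_k}\le\sigma_k$. Take the $k$th interval so late that
$$\tau[n_k,m_k)\le\sigma_k,\qquad\alpha[n_k,n_k+N_k)\le\omega/(2k).$$
Then put $\mu_{k+1}=\mu_k/(2(m_k-n_k))$.

Within this interval, call step $j$ *free* if we choose $\rho_{j+1}=1$. Call it *idle* if we choose $\rho_{j+1}$ so large that $P_kb_{j+1}=b_{j+1}$ and $\|b_{j+1}-a_{j+1}e_0\|\le\mu_{k+1}$. Such a choice exists by dominated convergence. All steps are idle unless stated otherwise.

*The cuts.* Cut at the first $N_k$ indices. As in (i), $x_j\to0$ along these cuts. Afterwards $\lambda_j\le2\sigma_k$ throughout the interval.

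Divide the remaining indices into consecutive blocks. For a block starting at $n$, put
$$\lambda=\lambda_n,\qquad L=\lceil2\pi/(q\psi_k\lambda)\rceil+1.$$
The block is $[n,n^+)$, where $n^+$ is the first $m>n$ such that $m=n+kL$, or $\tau[n,m)\ge\lambda$, or $m=m_k$.

If $n^+=n+kL$, divide the block into $k$ slots of length $L$. Select a slot with the least sum of the $\alpha_j$, and let $i$ be its first index. In this slot perform a *turn*:

- make free steps from $i$ until the angle $\phi_j=\psi_k\lambda[i,j)$ first reaches or exceeds $2\pi$, and then make one idle step;
- cut at the first $j$ with $\phi_j\ge\pi/2$.

There are no other cuts. In every block $q\lambda\le\lambda_j\le2\lambda$, so the turn fits into its slot.

*The total error.* A block with a turn has $\lambda_{n^+}\le q\lambda+\tau[n,n^+)$. Every other block, except possibly the last, has $\lambda\le\tau[n,n^+)$. In both cases
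$$(1-q)\lambda\le\lambda-\lambda_{n^+}+2\tau[n,n^+).$$
By telescoping, the initial values $\lambda$ of all blocks sum to $O(\sigma_k)$. Each block contributes at most $4kL\lambda^2=O(k\lambda/\psi_k)$ to $\sum\lambda_j^2$. Consequently,
$$\sum_{n_k+N_k\le j<m_k}(\lambda_j^2+\mu_{k+1})=O(1/k),\qquad\sum_{j\text{ in turns}}\alpha_j\le\frac{\omega+1}{k}.\tag{5.4}$$

*The effect of a turn.* Let $k\ge2$ and $R_k=P_kRP_k$. If $P_kb_j=b_j$, then $\|(I-P_k)x_{j+1}\|\le2\lambda_j\le\mu_k$. A free step therefore deletes the coordinates $1,\dots,k$ of $x_{j+1}$ and changes the remaining part by at most $2\mu_{k+1}$ in norm. Thus $P_kb_{j+1}=b_{j+1}$ and
$$b_{j+1}=e^{-\lambda_jR_k}b_j+O(\alpha_j+\lambda_j^2+\mu_{k+1}),$$
with an absolute constant. The operators $e^{-tR_k}$ are isometries, and $e^{-tR_k}e_0=\cos(\psi_kt)e_0+\sin(\psi_kt)w_k$. Hence, during a turn starting at $i$,
$$b_j=a_i(\cos\phi_j\,e_0+\sin\phi_j\,w_k)+O(\Delta),\qquad\Delta=\lambda+\sum_{l\text{ in the turn}}(\alpha_l+\lambda_l^2+\mu_{k+1}).$$
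By (5.4) and the bound on the initial values, the sum of $\Delta$ over all turns of the interval tends to zero.

At the cut, $|\cos\phi_j|\le2\lambda$. Since $Rw_k=\psi_ke_0$, we get $\|Rb_j\|\le\psi_k+O(\Delta)\to0$. This proves (5.2).

A complete turn changes $a_j$ by $O(\Delta)$. Outside the turns, (5.1) gives
$$a_{j+1}-a_j=\alpha_j(1-a_j)+O(\lambda_j^2+\mu_{k+1}).$$
Summing over $[n_k+N_k,m_k)$, we obtain
$$a_{m_k}-a_{n_k+N_k}=\sum_{j\text{ outside turns}}\alpha_j(1-a_j)+o(1).$$
If $x_n\to0$, the left side tends to zero, whereas the right side is at least $\omega-o(1)$. Therefore $x_n\not\to0$. □

Say that $(\alpha_n,\tau_n)$ *guarantees convergence* in a class of spaces if Algorithm 3.1 converges strongly to $P_\Omega\vartheta$ for all data in these spaces and all remaining parameters allowed in Section 3.

**Corollary 5.1.** *Assume* (c) *and* (e), *and let $\{\alpha_n\}$ be regular.*

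- (i) *Convergence is guaranteed in finite-dimensional spaces if and only if (4.1) holds.*
- (ii) *If $\lim\tau_n/\alpha_n$ exists in $[0,\infty]$, convergence is guaranteed in all Hilbert spaces if and only if this limit is nonzero.*
- (iii) *Let $\alpha_n=\alpha_0(n+1)^{-s}$ and $\tau_n=\tau_0(n+1)^{-t}$, where $0<s\le1$ and $t,\tau_0>0$. Then the condition in* (i) *is $t<3s/2$, and the condition in* (ii) *is $t\le s$.*

*Proof.* Parts (i) and (ii) combine Theorems 4.1 and 5.1. In (iii), the weights are regular. The shortest interval starting at $n$ on which they sum to at least a fixed $\omega>0$ has length of order $n^s$, and all its indices are of order $n$. The corresponding sum in (4.1) is of order $n^{3s-2t}$. □

For example, the sequences $\alpha_n=1/(2(n+1))$ and $\tau_n=10/(n+1)^2$ from the experiment in [3] admit a counterexample in $\mathbb R^5$. With the same weights, Algorithm 3.1 above converges in every Hilbert space when $\tau_n=\alpha_n$.

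**Remark 5.1.** Larger increments alone do not repair (1.2) for all weights. Let $\{\alpha_n\}$ consist, for $k=3,4,\dots$, of $k^2$ terms equal to $k^{-3}$ followed by $k$ terms equal to $1/k$. Use these groups as the intervals in the planar model of Theorem 5.1(i). Cut at the first $k^2$ indices, and take $\theta_n=\min\{\chi,k\lambda_n\}$ at the last $k$ indices. Then (5.2) holds. Under (1.2), we have $\lambda_n\le q^{k^2}k^k$ at the last $k$ indices, whatever the increments are. Summing (5.3) over these indices shows that $x_n\not\to0$.

**Remark 5.2.** Our positive results concern the common step size (3.1), not the two separate step sizes of [3]. We also leave open the exact condition in infinite dimensions when the weights are irregular or the ratio $\tau_n/\alpha_n$ oscillates.
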